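\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tridiag}{tridiag}

\title{Maximally overlapping Schwarz smoothers of fixed size are not robust
to grid-aligned anisotropy: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smoothing factor $\mu$, in the sense of local Fourier analysis, of
lexicographic multiplicative Schwarz on maximally overlapping $\ell\times1$ blocks,
applied to two-dimensional grid-aligned diffusion with anisotropy ratio
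$\epsilon\in[0,1]$. For fixed $\ell$, and assuming smoothness of the Fourier symbol,
Krzysik, Southworth and Philip showed that
$\mu=1-\ell(\ell+1)\epsilon+\cO(\epsilon^2)$ for finite differences and
$\mu\ge1-\frac32\ell(\ell+1)\epsilon+\cO(\epsilon^2)$ for bilinear finite elements.
We give a short, elementary proof that covers both discretizations at once. A
summation by parts produces the exact symbol, and a quadratic identity then bounds
its modulus. The resulting two-sided estimate of $\mu$ holds for every $\ell$ and
$\epsilon$ and needs no smoothness assumption. It also shows that the finite
element bound is an equality, as those authors conjectured, and that for this
smoother $\ell\gtrsim\epsilon^{-1/2}$ is both necessary and sufficient for a
smoothing factor bounded away from one.
\end{abstract}

%
\section{Introduction}

Our subject is the smoothing of errors in multigrid methods for the grid-aligned
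anisotropic diffusion equation
\begin{equation}\label{eq:pde}
  -u_{xx}-\epsilon u_{yy}=f,\qquad \epsilon\in[0,1].
\end{equation}
This equation is the simplest model of strongly directional diffusion, of which
heat flow along a magnetic field is a standard example. For small $\epsilon$, an
error that varies slowly in $x$ and rapidly in $y$ has a small residual, yet it is
invisible on a grid coarsened in both directions. Point-wise smoothers barely
reduce such an error. The classical cures are semi-coarsening and line smoothing
\cite{Brandt,TOS}; two-level estimates for both point and line smoothers can be
found in \cite{YXZ}.

Since a line solve couples unknowns across the whole domain, one would like to use
shorter, overlapping pieces. Jones and Melson \cite{JM} studied line relaxation
confined to the blocks of a multi-block grid and related the required block size
and overlap to the anisotropy; see \cite{LDM} for plane smoothers. Local Fourier
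analysis (LFA) of overlapping multiplicative Schwarz smoothers was developed by
MacLachlan and Oosterlee \cite{MO}, and was applied to one-dimensional blocks of
arbitrary length in \cite{PRG}. In that framework the symbol is one component of
the solution of a linear system whose dimension is the block size. Smoothing
factors in closed form are known for lexicographic point and line Gauss--Seidel
\cite{HG} and for certain additive Vanka smoothers \cite{GH}.

The work closest to ours is that of Krzysik, Southworth and Philip \cite{KSP}.
Their main theorem \cite[Section~3.6]{KSP} concerns the smoothing factor
$\mu_{\ell,1}$ of multiplicative Schwarz on maximally overlapping $\ell\times1$
subdomains, for finite difference (FD) and bilinear finite element (FE)
discretizations of \eqref{eq:pde}. For fixed $\ell$, and provided the symbols are
sufficiently smooth, it states that
\begin{equation}\label{eq:KSP}
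  \text{FD:}\quad \mu_{\ell,1}=1-\ell(\ell+1)\epsilon+\cO(\epsilon^2),
  \qquad
  \text{FE:}\quad \mu_{\ell,1}\ge1-\tfrac32\ell(\ell+1)\epsilon+\cO(\epsilon^2).
\end{equation}
The only earlier proof we know is theirs \cite[Appendix~B]{KSP}. It expands the
$\ell\times\ell$ LFA system in powers of $\epsilon$, solves five auxiliary
tridiagonal systems, and applies the Sherman--Morrison formula to each
discretization separately. The FD maximum is then located by a lemma on perturbed
critical points. Equality in the FE case is left as a conjecture, and the
sufficiency of $\ell\gtrsim\epsilon^{-1/2}$ for robustness is supported
numerically but not proved.

Here we obtain \eqref{eq:KSP} without expanding the symbol or locating its maximum.
One weighted sum of the LFA equations eliminates every unknown except the symbol.
The squared moduli of the resulting numerator and denominator differ by an explicit
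multiple of the symbol of the discrete operator. A few inequalities then give
\[
  1-\xi\;\le\;\mu_{\ell,1}\;\le\;1-\frac{\xi}{1+6\xi}
  \qquad\text{for all }\ell\ge1,\ \epsilon\in[0,1],
\]
where $\xi=\ell(\ell+1)\epsilon$ for FDs and $\xi=3\ell(\ell+1)\epsilon/(2-\epsilon)$
for FEs. This contains \eqref{eq:KSP} and settles both of the open points above.
The tools are classical: the discrete Green formula and the Cassini identity for
Chebyshev polynomials. Our quadratic identity can be viewed as a Fourier version of
the familiar energy identity for Gauss--Seidel and successive subspace corrections
(cf.\ \cite{XZ}). The frequency used for the lower bound is, up to sign, the one
used in \cite{KSP}. Everything we need is proved below.

Section~\ref{sec:prelim} fixes the discretizations and the smoother.
Section~\ref{sec:LFA} sets up the LFA and states the results, and
Section~\ref{sec:con} concludes. The whole proof of the main theorem is in
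Appendices~\ref{app:aux} and~\ref{app:main}. Appendices~\ref{app:lin}
and~\ref{app:rect} are supplements that the main theorem does not use. They recover
the linearized symbols of \cite{KSP} and extend its $2\times2$ lower bound to
maximally overlapping rectangles of any fixed size.

%
\section{Preliminaries}\label{sec:prelim}

\subsection{Model problems}

On a square mesh of spacing $h$, the FD and FE stencils for \eqref{eq:pde} are,
respectively,
\[
  \frac1{h^2}
  \begin{bmatrix}0&-\epsilon&0\\-1&2+2\epsilon&-1\\0&-\epsilon&0\end{bmatrix},
  \qquad
  \frac16
  \begin{bmatrix}
    -1-\epsilon&2-4\epsilon&-1-\epsilon\\
    -4+2\epsilon&8+8\epsilon&-4+2\epsilon\\
    -1-\epsilon&2-4\epsilon&-1-\epsilon
  \end{bmatrix}.
\]
Scaling the operator does not change the smoother. Multiplying the first stencil by
$h^2$ and the second by $3/(2-\epsilon)$ brings both to the form
\begin{equation}\label{eq:stencil}
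  [A]=
  \begin{bmatrix}
    -\kappa/2&\kappa-\eta&-\kappa/2\\
    -1&2+2\eta&-1\\
    -\kappa/2&\kappa-\eta&-\kappa/2
  \end{bmatrix},
  \qquad
  \begin{array}{lll}
    \text{FD:}&\eta=\epsilon\in[0,1],&\kappa=0,\\[1ex]
    \text{FE:}&\eta=\dfrac{3\epsilon}{2-\epsilon}\in[0,3],&\kappa=\dfrac{1+\eta}{2}.
  \end{array}
\end{equation}

\subsection{The multiplicative Schwarz smoother}

We identify the infinite grid with $\mathbb Z^2$. The maximally overlapping
$\ell\times m$ subdomains are all the integer translates of
$S=\{0,\dots,\ell-1\}\times\{0,\dots,m-1\}$. A sweep visits them in lexicographic
order: west to east within a row, with rows taken from south to north. At each
visit, the unknowns in the subdomain are changed so as to make the residual vanish
there. Each unknown is thus updated $\ell m$ times per sweep. We take $m=1$ except
in Section~\ref{sec:rect} and Appendix~\ref{app:rect}.

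%
\section{LFA of the maximally overlapping smoother}\label{sec:LFA}

\subsection{LFA basics}

Let $\varphi(\bm x)=e^{\ii\bm\omega\cdot\bm x}$ be the Fourier mode with frequency
$\bm\omega=(\omega_1,\omega_2)\in[-\pi/2,3\pi/2)^2$. We define the symbol of the
smoother exactly as in \cite{MO,KSP}. The error at a point $\bm x$ that has been
updated $r$ times is taken to be $\alpha_r\varphi(\bm x)$, with $\alpha_0=1$.
Requiring a zero residual on $S$ just after $S$ is updated gives a square linear
system for $\alpha_1,\dots,\alpha_{\ell m}$. The symbol is
$\wt s(\bm\omega)=\alpha_{\ell m}$.

\begin{definition}[Smoothing factor]
A frequency is \emph{high} if it lies outside $[-\pi/2,\pi/2)^2$. The smoothing
factor $\mu_{\ell,m}(\epsilon)$ is the supremum of $|\wt s(\bm\omega)|$ over the
high frequencies.
\end{definition}

\begin{definition}[$\epsilon$-robustness]
A choice of subdomain size, possibly depending on $\epsilon$, is
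\emph{$\epsilon$-robust} if the supremum of its smoothing factor over
$\epsilon\in(0,1]$ is less than one.\footnote{We leave out $\epsilon=0$, where
$\mu_{\ell,1}=1$ for every finite $\ell$ by Theorem~\ref{thm:main}.}
\end{definition}

Throughout we write
\begin{equation}\label{eq:notation}
  a=e^{\ii\omega_1},\quad z=e^{\ii\omega_2},\quad t=1-\cos\omega_1\in[0,2],\quad
  \lambda=2\eta+2t,\quad q=\eta-\kappa t.
\end{equation}
Acting on the sequence $a^j$, the middle row of \eqref{eq:stencil} multiplies it by
$\lambda$, and each outer row multiplies it by $-q$. The symbol of $A$ is therefore
\[
  \wt A=\lambda-2q\cos\omega_2 .
\]

\subsection{LFA for $\ell\times1$ subdomains}

Consider the moment just after $S=\{0,\dots,\ell-1\}\times\{0\}$ has been updated.
The row below $S$ is finished and the row above it is untouched. The errors $u_j$
at the points $(j,0)$ are
\begin{equation}\label{eq:u}
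  u_{-1}=\wt s\,\bar a,\qquad u_j=\alpha_{\ell-j}\,a^j\quad(0\le j\le\ell);
  \qquad\text{in particular,}\quad u_0=\wt s,\quad u_\ell=\alpha_0a^\ell .
\end{equation}
Hence the LFA system is
\begin{equation}\label{eq:system}
  -u_{j-1}+(2+2\eta)u_j-u_{j+1}=q\,(\alpha_0z+\wt s\,\bar z)\,a^j,
  \qquad j=0,\dots,\ell-1 .
\end{equation}
We shall combine these equations using weights that solve the homogeneous
recurrence,
\begin{equation}\label{eq:p}
  p_0=0,\qquad p_1=1,\qquad p_{k+1}=(2+2\eta)p_k-p_{k-1}.
\end{equation}
These are the Chebyshev polynomials of the second kind evaluated at $1+\eta$. They
enter through the three quantities
\begin{equation}\label{eq:PGK}
  P=\sum_{j=0}^{\ell-1}p_{\ell-j}\,a^j,\qquad
  G=p_{\ell+1}-\bar a\,p_\ell,\qquad
  K=p_\ell\,p_{\ell+1}.
\end{equation}

\subsection{Grid-aligned results for $\ell\times1$ subdomains}\label{sec:results}

The following statements apply to maximally overlapping $\ell\times1$ subdomains
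and, unless stated otherwise, to both discretizations in \eqref{eq:stencil}.
Theorem~\ref{thm:symbol} gives the symbol, Theorem~\ref{thm:main} is the main
theorem, and Corollary~\ref{cor:robust} draws the consequences for robustness.
The proofs are in Appendix~\ref{app:main}.

\begin{theorem}[Exact symbol]\label{thm:symbol}
For all $\ell\ge1$, $\epsilon\in[0,1]$ and $\bm\omega$, the system
\eqref{eq:u}--\eqref{eq:system} has a unique solution, and
\begin{equation}\label{eq:symbol}
  \wt s=\frac MN,\qquad\text{where}\quad M=a^\ell+qzP,\quad N=G-q\bar zP\ne0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
  N-M=\wt A\,P,\qquad |N|^2-|M|^2=K\wt A .
\end{equation}
\end{theorem}

\begin{theorem}[Smoothing factor]\label{thm:main}
Let $\ell\ge1$, $\epsilon\in[0,1]$ and $\xi=\ell(\ell+1)\eta$, with $\eta$ as in
\eqref{eq:stencil}. Then
\begin{equation}\label{eq:main}
  1-\xi\;\le\;\mu_{\ell,1}(\epsilon)\;\le\;1-\frac{\xi}{1+6\xi}.
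\end{equation}
In particular, with absolute implied constants,
\begin{equation}\label{eq:asym}
  \mu_{\ell,1}(\epsilon)=
  \begin{cases}
    1-\ell(\ell+1)\epsilon+\cO(\ell^4\epsilon^2)&\text{for FDs},\\[.5ex]
    1-\frac32\ell(\ell+1)\epsilon+\cO(\ell^4\epsilon^2)&\text{for FEs}.
  \end{cases}
\end{equation}
\end{theorem}

\begin{corollary}[$\epsilon$-robustness]\label{cor:robust}\leavevmode
\begin{enumerate}
\item For fixed $\ell$, $\mu_{\ell,1}\to1$ as $\epsilon\to0^+$, so the smoother is
  not $\epsilon$-robust.
\item A choice $\ell=\ell(\epsilon)$ is $\epsilon$-robust if and only if there is a
  $c>0$ such that $\ell(\epsilon)\ge c\,\epsilon^{-1/2}$ for all $\epsilon\in(0,1]$.
\item For FDs, fix $\mu_*\in(0,1)$ and let
  $\ell=\sqrt{1-\mu_*}\,\epsilon^{-1/2}+\cO(1)$ as $\epsilon\to0^+$. Then the
  linearized smoothing factor is $1-\ell(\ell+1)\epsilon=\mu_*+\cO(\epsilon^{1/2})$,
  and the true one satisfies
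  \[
    \mu_*-\cO(\epsilon^{1/2})\;\le\;\mu_{\ell,1}\;\le\;
    \mu_*+6(1-\mu_*)^2+\cO(\epsilon^{1/2}).
  \]
\end{enumerate}
\end{corollary}

As a check, $\ell=1$ gives $P=1$ and $G=2+2\eta-\bar a$. For FDs,
\eqref{eq:symbol} is then the usual Gauss--Seidel symbol
$(a+\epsilon z)/(2+2\epsilon-\bar a-\epsilon\bar z)$. Note also that claims 2 and 3
let $\ell$ grow as $\epsilon$ decreases, so they rely on \eqref{eq:main} being
uniform in $\ell$.

\begin{remark}[Prescribing the smoothing factor]
The counterpart of claim 3 in \cite{KSP} reads $\mu_{\ell,1}=\mu_*$, with the
remainder in \eqref{eq:KSP} treated as negligible. Claim 3 quantifies that
remainder, which does not tend to zero. Indeed, with $\cosh\vartheta=1+\epsilon$ we
have $p_k=\sinh(k\vartheta)/\sinh\vartheta$, so at $\bm\omega=(0,\pi/2)$
\[
  |\wt s|=\Bigl|\frac{1+\ii\epsilon P}{G+\ii\epsilon P}\Bigr|\ge\frac1G
  =\frac{\cosh(\vartheta/2)}{\cosh((\ell+\frac12)\vartheta)}
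  \longrightarrow\frac1{\cosh\sqrt{2(1-\mu_*)}}\ge e^{-(1-\mu_*)}>\mu_* .
\]
\end{remark}

\subsection{Grid-aligned results for $\ell\times m$ subdomains}\label{sec:rect}

Giving the subdomains a larger fixed height does not restore robustness. The
following supplementary result is proved in Appendix~\ref{app:rect}.

\begin{proposition}[Rectangular subdomains]\label{prop:rect}
Fix $\ell,m\ge1$. For maximally overlapping $\ell\times m$ subdomains, as
$\epsilon\to0^+$,
\[
  \mu_{\ell,m}(\epsilon)\ge1-c_m\,\ell(\ell+1)\epsilon+\cO(\epsilon^2).
\]
Here $c_m=m$ for FDs. For FEs, $c_m=\frac32\bm\psi^*T^{-1}\bm\psi$, where
$\bm\psi=(1,\ii,\dots,\ii^{m-1})^\top$ and
$T=\tridiag(\frac14,1,\frac14)\in\mathbb R^{m\times m}$.
\end{proposition}

For FEs one finds $c_2=16/5$. Taking $\ell=m=2$ therefore reproduces the constants
$12$ (FD) and $19.2$ (FE) of \cite[Section~3.3]{KSP}.

%
\section{Conclusions}\label{sec:con}

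For the FD and FE discretizations of \eqref{eq:pde}, the symbol of maximally
overlapping $\ell\times1$ Schwarz can be written down exactly, and it is easier to
estimate than to expand. This gives a short proof of the main theorem of
\cite{KSP}, and shows that $1-\mu_{\ell,1}$ is comparable to
$\min\{1,\ell^2\epsilon\}$ with absolute constants. Our statements concern LFA
smoothing factors only. We have not treated rotated anisotropy, smaller overlaps,
boundary effects or two-grid convergence factors.

\appendix

%
\section{Derivations of the $\ell\times1$ results}

\subsection{Auxiliary results}\label{app:aux}

\begin{lemma}[The operator symbol]\label{lem:A}
At every frequency, $\wt A\ge0$ and $2|q|\le\lambda$. At every high frequency,
$\wt A\ge2\eta$ and $\wt A\ge\lambda/2$.
\end{lemma}

\begin{proof}
For fixed $\omega_1$, the symbol $\wt A=\lambda-2q\cos\omega_2$ is affine in
$\cos\omega_2$ and takes the values
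\[
  \begin{array}{c|ccc}
    \cos\omega_2&-1&0&1\\ \hline
    \text{FD}&4\eta+2t&2\eta+2t&2t\\
    \text{FE}&4\eta+(1-\eta)t&2\eta+2t&\eta t+3t
  \end{array}
\]
Since $0\le t\le2$, the entries in the first two columns are at least $2\eta+t$,
and those in the last are nonnegative. Thus $\wt A\ge0$ and $\lambda\pm2q\ge0$.

The remaining claim is $\wt A\ge\eta+\max\{\eta,t\}$. A high frequency has
$\cos\omega_2\le0$ or $t\ge1$. In the first case the first two columns suffice. In
the second case the last column also satisfies the bound, because $\eta\le1$ for
FDs and $\eta\le3$ for FEs.
\end{proof}

\begin{lemma}[The weights]\label{lem:p}
For $0\le k\le\ell+1$,
\begin{equation}\label{eq:convex}
  k\le p_k\le k\,(p_{\ell+1}-p_\ell).
\end{equation}
For any complex numbers $v_{-1},\dots,v_\ell$,
\begin{equation}\label{eq:green}
  \sum_{j=0}^{\ell-1}p_{\ell-j}\bigl(-v_{j-1}+(2+2\eta)v_j-v_{j+1}\bigr)
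  =p_{\ell+1}v_0-p_\ell v_{-1}-v_\ell .
\end{equation}
Finally, for every $\omega_1$,
\begin{equation}\label{eq:K}
  G=a^\ell+\lambda P,\qquad K=2\re(a^\ell\bar P)+\lambda|P|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:p}, $p_{k+1}-p_k=(p_k-p_{k-1})+2\eta p_k$. The increments of $p$ start
at $1$ and, by induction, never decrease. This gives \eqref{eq:convex}.

On the left of \eqref{eq:green}, the recurrence \eqref{eq:p} makes the coefficients
of $v_1,\dots,v_{\ell-1}$ vanish. The coefficient of $v_0$ is
$(2+2\eta)p_\ell-p_{\ell-1}=p_{\ell+1}$, and those of $v_{-1}$ and $v_\ell$ are
$-p_\ell$ and $-1$. This proves \eqref{eq:green}. Taking $v_j=a^j$ gives
$\lambda P=G-a^\ell$.

The number $p_{k+1}^2-(2+2\eta)p_kp_{k+1}+p_k^2$ equals both $p_k^2-p_{k-1}p_{k+1}$
(for $k\ge1$) and $p_{k+1}^2-p_kp_{k+2}$. It is therefore independent of $k$, and
it equals $1$ at $k=0$. Taking $k=\ell$, we get
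\[
  |a^\ell+\lambda P|^2=|G|^2=p_{\ell+1}^2+p_\ell^2-2K\cos\omega_1=1+\lambda K .
\]
If $\lambda>0$, expanding the left side and dividing by $\lambda$ gives the formula
for $K$. If $\lambda=0$, then $a=1$ and $p_k=k$, so $K=\ell(\ell+1)=2P$ as required.
\end{proof}

\subsection{Main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:symbol}]
Substituting $G=a^\ell+\lambda P$ into the definition of $N$ gives
\[
  N-M=\wt AP,\qquad N+M=2a^\ell+(\lambda+2\ii q\sin\omega_2)P .
\]
By \eqref{eq:K}, $\re\bigl((N+M)\bar P\bigr)=K$. Therefore
$|N|^2-|M|^2=\re\bigl((N+M)\overline{(N-M)}\bigr)=K\wt A$. Also
$2\re(N\bar P)=K+\wt A|P|^2>0$, so $N\ne0$.

Now multiply equation $j$ of \eqref{eq:system} by $p_{\ell-j}$ and sum. By
\eqref{eq:green} and \eqref{eq:u}, the result is
\[
  \wt s\,G-\alpha_0a^\ell=q(\alpha_0z+\wt s\,\bar z)P,
  \qquad\text{that is,}\qquad N\wt s=M\alpha_0 .
\]
In the homogeneous case $\alpha_0=0$ this forces $\wt s=0$. Then $u_{-1}=u_0=0$,
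and \eqref{eq:system} gives $u_j=0$ for all $j$. The square system is thus
nonsingular, and $\alpha_0=1$ gives $\wt s=M/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Lower bound.} Take the high frequency $\bm\omega=(0,\pi/2)$. There
$\wt A=2\eta$, the numbers $P=p_1+\dots+p_\ell$ and $G=p_{\ell+1}-p_\ell$ are
positive, and $N=G+\ii\eta P$. By \eqref{eq:convex}, $P\le\frac12\ell(\ell+1)G$.
Hence
\[
  |1-\wt s|=\frac{\wt AP}{|N|}\le\frac{2\eta P}{G}\le\xi,
  \qquad\text{so}\qquad \mu_{\ell,1}\ge1-\xi .
\]

\underline{Upper bound.} The polynomial $P$ has positive coefficients, so $|P|$ is
largest at $a=1$, where \eqref{eq:K} gives $2P\le K$. As $K$ does not depend on
$a$, at every frequency
\[
  |P|\le K/2\qquad\text{and, by \eqref{eq:K} again,}\qquad
  \lambda|P|^2\le K+2|P|\le2K .
\]
Since $|q|\le\lambda/2$, it follows that
\[
  |M|^2\le\bigl(1+\tfrac12\lambda|P|\bigr)^2
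  =1+\lambda\bigl(|P|+\tfrac14\lambda|P|^2\bigr)\le1+\lambda K .
\]
Let $\bm\omega$ be a high frequency. Lemma~\ref{lem:A} gives $\lambda\le2\wt A$, so
$|M|^2\le1+2K\wt A$. Together with $K\ge\ell(\ell+1)$ from \eqref{eq:convex}, it
also gives $K\wt A\ge2\xi$. By \eqref{eq:energy},
\[
  2(1-|\wt s|)\;\ge\;1-|\wt s|^2=\frac{K\wt A}{|M|^2+K\wt A}
  \;\ge\;\frac{K\wt A}{1+3K\wt A}\;\ge\;\frac{2\xi}{1+6\xi}.
\]
This proves \eqref{eq:main}.

From \eqref{eq:main} we have $0\le\mu_{\ell,1}-(1-\xi)\le6\xi^2$. Since
$\eta=\epsilon$ for FDs, and $0\le\eta-\frac32\epsilon\le\frac32\epsilon^2$ for
FEs, \eqref{eq:asym} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
For both discretizations, $\ell^2\epsilon\le\xi\le6\ell^2\epsilon$. By
\eqref{eq:main}, $\mu_{\ell,1}\to1$ when $\xi\to0$, and $\mu_{\ell,1}$ is bounded
away from one exactly when $\xi$ is bounded away from zero. This proves claims 1
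and 2. In claim 3 we have $\xi=1-\mu_*+\cO(\epsilon^{1/2})$, which we insert into
$0\le\mu_{\ell,1}-(1-\xi)\le6\xi^2$.
\end{proof}

\subsection{Linearized symbols}\label{app:lin}

For comparison with \cite[Section~3.6]{KSP}, we read off the expansion
$\wt s=\wt s_0+\epsilon\wt s_1+\cO(\epsilon^2)$ for fixed $\ell$. It exists because
$M$ and $N$ are smooth in $(\epsilon,\bm\omega)$ and $N\neq0$. The recurrence
\eqref{eq:p} gives $p_k=k+\frac13(k^3-k)\eta+\cO(\eta^2)$. Let
\[
  P_0=\sum_{j=0}^{\ell-1}(\ell-j)a^j,\qquad G_0=1+\ell-\ell\bar a
\]
be the values of $P$ and $G$ at $\epsilon=0$; in the notation of \cite{KSP},
$P_0=-z_1(a)$. For FDs $q=\epsilon$, and the quotient rule applied to
\eqref{eq:symbol} yields
\[
  \wt s_0=\frac{a^\ell}{G_0},\qquad
  \wt s_1=\frac{(z+\wt s_0\bar z)P_0
  -\frac13\ell(\ell+1)\bigl[\ell+2-(\ell-1)\bar a\bigr]\wt s_0}{G_0}.
\]
For FEs, $q=-t/2$ at $\epsilon=0$. Using this in \eqref{eq:symbol}, and using
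$\wt s=1-\wt AP/N$ at $\omega_1=0$, we get
\[
  \wt s_0=\frac{a^\ell-\frac12tzP_0}{G_0+\frac12t\bar zP_0},\qquad
  \wt s_1(0,\omega_2)=-\tfrac32\ell(\ell+1)(1-\cos\omega_2).
\]
These agree with \cite{KSP}, except that the last formula appears there with
$e^{-\ii\omega_2}$ in place of $\cos\omega_2$. The difference comes from a
conjugation omitted when the vector $\bm b_1$ of that paper is evaluated at
$\omega_1=0$. The real parts agree, so \eqref{eq:KSP} is unaffected.

%
\section{Derivation of the $\ell\times m$ result}\label{app:rect}

\begin{proof}[Proof of Proposition~\ref{prop:rect}]
Write $A(\bm x)$ for the entry of \eqref{eq:stencil} at offset $\bm x$, write
$\preceq$ for the sweep order on $\mathbb Z^2$, and let $\bm\phi=\varphi|_S$. The
visit to $S$ gives the point $\bm x\in S$ its $r(\bm x)$th update, where
$r\colon S\to\{1,\dots,\ell m\}$ is a bijection. It therefore subtracts
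\[
  d(\bm x)=(\alpha_{r(\bm x)-1}-\alpha_{r(\bm x)})\,\varphi(\bm x)
\]
from the error. We take $\bm d=(d(\bm x))_{\bm x\in S}$ as the unknown in place of
the $\alpha_r$, and telescoping gives $1-\wt s=\bm\phi^*\bm d$. The visit to
$S+\bm y$ subtracts $\varphi(\bm y)\,d(\cdot-\bm y)$. Hence the zero-residual
condition on $S$ reads
\[
  L\bm d=\wt A\bm\phi,\qquad
  L_{\bm x,\bm x'}=\sum_{\bm y\preceq\bm0}\varphi(\bm y)\,A(\bm x-\bm x'-\bm y),
  \qquad \bm x,\bm x'\in S .
\]
The adjoint $L^*$ is given by the same sum over $\bm y\succeq\bm0$. Thus
$L+L^*=A_S+\wt A\bm\phi\bm\phi^*$, where $A_S$ is the principal submatrix of $A$ on
$S$. The matrix $A_S$ is positive definite, because $\wt A$ is a nonnegative,
nonzero trigonometric polynomial. So $L$ is invertible for all $\epsilon\in[0,1]$
and all $\bm\omega$, and
\[
  \wt s=1-\wt A\,\bm\phi^*L^{-1}\bm\phi .
\]

Now take $\bm\omega=(0,\pi/2)$, where $\wt A=2\eta$ and
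$\bm\phi=\bm1\otimes\bm\psi$. To first order in $\epsilon$ we need $L$ only at
$\epsilon=0$. There the stencil is the product of $[-1,2,-1]$ in $x$ and
$[\kappa/2,1,\kappa/2]$ in $y$, with $\kappa=0$ for FDs and $\kappa=\frac12$ for
FEs. Each complete row $y_2<0$ contributes zero to $L$, because $-1+2-1=0$. The
half row $y_2=0$, $y_1\le0$ gives
\[
  L=B\otimes T_\kappa,\qquad T_\kappa=\tridiag(\kappa/2,1,\kappa/2),
\]
where $B\in\mathbb R^{\ell\times\ell}$ has $1$ on the diagonal, $-1$ on the
subdiagonal and zeros elsewhere. Since $B^{-1}\bm1=(1,2,\dots,\ell)^\top$,
\[
  \wt s(0,\pi/2)=1-\ell(\ell+1)\,\eta\,\bm\psi^*T_\kappa^{-1}\bm\psi+\cO(\epsilon^2)
  =1-c_m\,\ell(\ell+1)\epsilon+\cO(\epsilon^2).
\]
As $(0,\pi/2)$ is a high frequency, the proposition follows.
\end{proof}

\end{document}
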